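\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{GLOBAL CONTROLLABILITY OF MULTIDIMENSIONAL RIGID BODY BY PRESCRIBED TORQUES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Euler-Frahm equation on $so(n)$, $n\ge 3$, with damping and with unbounded controls acting through prescribed torques. An arbitrary set of torques controls almost every body with given principal axes if and only if the graph of their nonzero entries is connected and, for $n=4$, they do not all lie in one simple ideal. The exceptional bodies depend on the torques. When the span of the torques contains a nonzero matrix supported on one row and the corresponding column, we give a necessary and sufficient condition valid for every asymmetric body. The only further obstruction is then an explicit family of subspaces, which generalize the separatrix planes of the Euler top.
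\end{abstract}

\maketitle

\section{Introduction}

In \cite{Sa} Sarychev studied global controllability of the multidimensional rigid body ({\bf MRB}). For each asymmetric body he exhibited one particular controlling pair of directions. He also announced three generic results. One generic direction suffices without damping. With damping, a generic steady direction suffices together with one ($n$ odd) or two ($n$ even) further generic directions. Baryshnikov and Sarychev \cite{BS} recast the method as a sufficient condition on cyclic subspaces of matrix algebras and applied it to $so(4)$ with three controls.

These results do not decide whether a {\em given} set of torques controls the body. For $n=3$ the answer is classical: one torque controls an asymmetric body unless it lies on a principal axis or in one of the two separatrix planes (see \cite{Cr}, \cite[Ch.~6, 8]{AS}). Still for $n=3$, Agrachev, Baryshnikov and Sarychev \cite[Theorem B]{ABS} proved that any nonzero torque controls a generic finite ensemble of undamped bodies.

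Below we prove necessary and sufficient conditions in all dimensions. The first kind concerns {\em arbitrary} torques and almost every body. The second kind concerns {\em every} asymmetric body, provided that one direction has the form $e_k\wedge v$, with $e_k$ an eigenvector of the mass matrix; the other directions are arbitrary. The theorems of \cite{Sa} follow, as does an extension of \cite[Theorem B]{ABS} to all $n$.

Known arguments, namely recurrence \cite{Bo} and Coron's return method with rescaling \cite{Co}, reduce controllability to the saturating property for the bilinear operator $\beta$ of \cite{Sa}. The new part is the verification of this property. For the first kind of criteria we degenerate the body to a flat and nearly axisymmetric one. For the second we classify the maximal $\beta$-invariant subspaces which contain a principal axis. Linearization at principal axes, which we use there, comes from \cite{Sa,BS}.

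\section{Euler-Frahm equation and its algebra}

Let $n\ge3$, and let $C$ be a symmetric positive definite matrix. The angular velocity $\Omega\in so(n)$ and the momentum $M=\I_C\Omega=C\Omega+\Omega C$ of a free {\bf MRB} obey the {\em Euler-Frahm equation}
\[\dot M=[M,\Omega]=[C,\Omega^2].\]
Unless stated otherwise, $C=\diag(I_1,\dots,I_n)$. The body is {\em asymmetric} if the $I_j$ are distinct.

Put $\kappa_{ij}=(I_i-I_j)/(I_i+I_j)$. For a symmetric matrix $S$ let $KS=\I_C^{-1}[C,S]$, so that $(KS)_{ij}=\kappa_{ij}S_{ij}$. Define
\[\beta(X,Y)=K(XY+YX),\qquad X,Y\in so(n).\]
The equation becomes $\dot\Omega=\frac12\beta(\Omega,\Omega)$. It preserves the energy $\sum_{i<j}(I_i+I_j)\Omega_{ij}^2$. It also preserves volume, since $\dot\Omega_{ij}$ does not depend on $\Omega_{ij}$. The word {\em subalgebra} always refers to the product $\beta$.

We write $a\wedge b=ab^T-ba^T$ and $a\vee b=ab^T+ba^T$, and $\R^B=\spn\{e_j:j\in B\}$ for a set of indices $B$. The matrices $\Omega^{pq}=e_p\wedge e_q$, $p\ne q$, are the {\em principal axes}. A nonzero matrix $e_k\wedge v$ is a {\em star}. Direct multiplication gives
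\begin{equation}\label{prod}
\beta(X,a\wedge b)=K(Xa\vee b-a\vee Xb).
\end{equation}
If $a,\tilde a$ are both orthogonal to $b,\tilde b$, this yields
\begin{equation}\label{table}
\beta(a\wedge b,\tilde a\wedge\tilde b)=-\langle a,\tilde a\rangle K(b\vee\tilde b)-\langle b,\tilde b\rangle K(a\vee\tilde a).
\end{equation}
In particular $\beta(\Omega^{pj},\Omega^{pl})=-\kappa_{jl}\Omega^{jl}$ for distinct $p,j,l$.

The {\em graph} of a subspace $W\subseteq so(n)$ has vertices $1,\dots,n$, and $ij$ is an edge if $X_{ij}\ne0$ for some $X\in W$. It is connected exactly when no subspace $\R^B$ other than $0$ and $\R^n$ is invariant under all of $W$.

\section{Controllability by prescribed torques: problem setting and main results}

The controlled body is described by
\begin{equation}\label{crot}
\dot\Omega=\I_C^{-1}[C,\Omega^2]-\nu\Omega+\sum_{i=1}^rG^iu_i(t),\qquad \nu\ge0,\quad r\ge1,
\end{equation}
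with piecewise constant controls $u(t)\in\R^r$. We call $G^i\in so(n)$ the {\em directions} and $F^i=\I_CG^i$ the {\em torques}. Their spans have the same graph, denoted by $\Gamma$.

The system is {\em globally controllable} if any state can be steered to any other. It is {\em controllable in any time} if this can be done in time $T$, for every $T>0$ and every $\nu\ge0$.

The first result makes no assumption on the directions.

\begin{theorem}\label{thG}
For any $G^1,\dots,G^r\in so(n)$ the following are equivalent.
\begin{itemize}
\item[(a)] System (\ref{crot}) is globally controllable for some diagonal $C>0$ and some $\nu\ge0$.
\item[(b)] There is a nonzero polynomial $\Delta$ such that (\ref{crot}) is controllable in any time for every diagonal $C>0$ with $\Delta(I_1,\dots,I_n)\ne0$.
\item[(c)] The graph $\Gamma$ is connected, and at least one of the matrices $G^iG^j+G^jG^i$, $i\le j$, is not diagonal. $\Box$
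\end{itemize}
\end{theorem}

If the torques, rather than the directions, are kept fixed as $C$ varies, the second requirement in (c) disappears for $n\ne4$. Recall that the Lie algebra $so(4)$ is the sum of two simple ideals.

\begin{theorem}\label{thF}
Fix any $F^1,\dots,F^r\in so(n)$ and put $G^i=\I_C^{-1}F^i$. Then (a) and (b) are equivalent to each other and to
\begin{itemize}
\item[(c$'$)] The graph $\Gamma$ is connected and, if $n=4$, neither simple ideal of $so(4)$ contains all the $F^i$. $\Box$
\end{itemize}
\end{theorem}

If the principal axes vary as well, the graph plays no role, and one scalar control steers many bodies at once.

\begin{corollary}\label{ens}
Let $F\in so(n)$ be nonzero and, if $n=4$, outside both simple ideals. Let $N\ge1$. For all $N$-tuples $(C_1,\dots,C_N)$ of symmetric positive definite matrices outside a proper algebraic set, the system
\[\dot M_\alpha=[M_\alpha,\I_{C_\alpha}^{-1}M_\alpha]-\nu M_\alpha+Fu(t),\qquad \alpha=1,\dots,N,\]
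is controllable in any time on $so(n)^N$. $\Box$
\end{corollary}

We turn to a fixed asymmetric body, with $I_1<\dots<I_n$. Put $\bar\jmath=n+1-j$ and $m=\lfloor n/2\rfloor$. Call the body {\em reciprocal} if the products $I_jI_{\bar\jmath}$, $1\le j\le m$, have a common value $\delta$. For $n=3$ this is no restriction.

A {\em separatrix involution} is a symmetric matrix $P$ such that $P^2=1$ and $PC$ has exactly two distinct eigenvalues.

\begin{theorem}\label{thS}
Let $0<I_1<\dots<I_n$, and let the span of $G^1,\dots,G^r$ contain a star. System (\ref{crot}) is globally controllable if and only if $\Gamma$ is connected and no separatrix involution anticommutes with all the $G^i$. It is then controllable in any time.

Separatrix involutions exist exactly for reciprocal bodies. They are the matrices which act on each plane $\spn(e_j,e_{\bar\jmath})$, $j\le m$, by
\begin{equation}\label{list}
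\begin{pmatrix}-c_j&s_j\\ s_j&c_j\end{pmatrix},\qquad c_j=\frac{\tau}{I_{\bar\jmath}-I_j},\quad s_j=\pm\sqrt{1-c_j^2}.
\end{equation}
For even $n$, $\tau$ is any number with $|\tau|\le I_{m+1}-I_m$. For odd $n$, $Pe_{m+1}=\eta e_{m+1}$ and $\tau=\eta(I_{m+1}-\delta/I_{m+1})$, where $\eta=\pm1$. $\Box$
\end{theorem}

\begin{corollary}\label{cor}
Let $0<I_1<\dots<I_n$.
\begin{itemize}
\item[(i)] Suppose that $G^1=e_1\wedge v$ is not a multiple of $\Omega^{1n}$. Then (\ref{crot}) is controllable in any time if and only if $\Gamma$ is connected. In particular, any single direction $\sum_{j\ge2}g_j\Omega^{1j}$ with all $g_j\ne0$ suffices.
\item[(ii)] For $n\ge5$, any $r>\binom{n-1}2$ linearly independent directions give controllability in any time. This bound is sharp. $\Box$
\end{itemize}
\end{corollary}

The pair of \cite[Theorem 3.1]{Sa} is $G^1=\Omega^{12}$, $G^2=\Omega^{23}+\dots+\Omega^{n-1,n}$. Part (i) describes all the ways of completing this $G^1$ to a controlling set.

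\section{Reduction to the saturating property}

The following proposition combines known tools. The rescaling in it is the one Coron uses to pass from the Euler to the Navier-Stokes equation \cite{Co}.

\begin{proposition}\label{red}
Let $\beta$ be a symmetric bilinear product on $\R^d$. Suppose that the flow of $f(x)=\frac12\beta(x,x)$ preserves volume and a positive definite quadratic form. If $G^1,\dots,G^r$ generate the algebra $(\R^d,\beta)$, then $\dot x=f(x)-\nu x+\sum G^iu_i$ is controllable in any time. Otherwise it is not globally controllable for any $\nu$. $\Box$
\end{proposition}

\begin{proof}
Trajectories issued from $0$ stay in the subalgebra generated by the $G^i$. This gives the last claim.

Assume that this subalgebra is $\R^d$. The double Lie bracket of $f$ with constant fields $X,Y$ is the constant field $\beta(X,Y)$, so the undamped system is bracket generating at every point. By Poincar\'e's theorem the recurrent points of $f$ are dense. We use two standard facts about bracket generating control-affine systems on $\R^d$.
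\begin{itemize}
\item If the recurrent points of the drift are dense, the system is globally controllable, even with $|u|\le b$ for any given $b>0$ (\cite{Bo}, \cite[Ch.~8]{AS}).
\item From any point there is a control with $d$ constant pieces, of positive durations $t^0=(t^0_1,\dots,t^0_d)$, whose endpoint has rank $d$ at $t^0$ as a function of the durations (Krener's construction; see \cite[Ch.~8]{AS}, \cite{Su}).
\end{itemize}
Take the latter control at the origin of the undamped system, and append a fixed control which leads back to the origin. Let $\Phi(t,x,\mu)$ be the endpoint when the first $d$ durations are $t$, the initial point is $x$ and the damping is $\mu$. Then $\Phi$ is smooth near $(t^0,0,0)$, it vanishes at this point, and $\partial_t\Phi$ is invertible there. By the implicit function theorem there are $\rho,T_0>0$ such that $x$ can be steered to $y$ in time at most $T_0$ whenever $|x|,|y|,\mu<\rho$.

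If $x(s)$ is a trajectory with damping $\nu/\lambda$ and control $u(s)$, then $\lambda x(\lambda s)$ is a trajectory with damping $\nu$ and control $\lambda^2u(\lambda s)$. Taking $\lambda$ large, we join any two points in arbitrarily short time. To spend exactly the time $T$, go to the origin, wait there, and then go to the target.
\end{proof}

The directions generate $so(n)$ if and only if some $\binom n2$ of their iterated products have nonzero determinant. Such a determinant is polynomial in the $G^i$ (or the $F^i$) and rational in the $I_j$. Its denominator is a product of factors $I_i+I_j$ with $i\ne j$.

\section{Proofs of Theorems \ref{thG} and \ref{thF}}

Let $W$ be the span of the $G^i$ in the case of Theorem~\ref{thG}, and of the $F^i$ in the case of Theorem~\ref{thF}. Clearly (b) implies (a).

If $\Gamma$ is disconnected, the directions lie in a proper subalgebra of block-diagonal matrices. If all $G^iG^j+G^jG^i$ are diagonal, the span of the $G^i$ is a subalgebra with zero product. It is proper, since it does not contain $\Omega^{12}+\Omega^{13}$. Finally, a Lie ideal containing the $F^i$ is invariant for $\dot M=[M,\Omega]-\nu M+\sum F^iu_i$. Hence (a) implies (c), respectively (c$'$).

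It remains to show, under (c) or (c$'$), that one of the determinants above is not identically zero in $I_1,\dots,I_n$. Its numerator is then the polynomial $\Delta$. The $I_j$ are not ordered in this section, so we may renumber the indices.

\subsection{Degeneration of the body}
Fix $\Theta=\diag(\theta_1,\dots,\theta_{n-1})$ with distinct real entries. Restrict all the rational functions to the line
\[I_j=1+2\eps\theta_j\quad(j<n),\qquad I_n=0.\]
No denominator vanishes at $\eps=0$. For $i,j<n$ we have $\kappa_{jn}=1$ and $\kappa_{ij}=\eps(\theta_i-\theta_j)+O(\eps^2)$.

Let $\mathcal V$ be the span, over the field $\R(\eps)$, of the directions and their iterated products. It is closed under $\beta$. Let $V_*\subseteq so(n)$ be the space of values at $\eps=0$ of those elements of $\mathcal V$ which have no pole there. If $V_*=so(n)$, then $\mathcal V$ has dimension $\binom n2$ and the required determinant exists. So it suffices to obtain $V_*=so(n)$ for one $\Theta$.

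Write $X=(X',x)$, where $X'\in so(n-1)$ is the upper left block and $x=Xe_n\in\R^{n-1}$. The upper left block of $X^2$ is $X'^2-xx^T$, and the off-diagonal part of its last column is $X'x$. Put
\[U=\{x:(0,x)\in V_*\},\qquad V_*'=\{X':X\in V_*\}.\]
For $X,Y\in V_*$ we have two rules:
\begin{gather}
X'y+Y'x\in U,\label{R1}\\
X'x=0\ \Longrightarrow\ [\Theta,X'^2-xx^T]\in V_*'.\label{R2}
\end{gather}
Indeed, choose $X_\eps,Y_\eps\in\mathcal V$ with values $X,Y$ at $0$. The value of $\beta(X_\eps,Y_\eps)$ at $0$ is $(0,X'y+Y'x)$. If $X'x=0$, then $\beta(X_\eps,X_\eps)/(2\eps)$ has no pole at $0$, and the upper left block of its value is the matrix in (\ref{R2}).

For $(X',x)\in W$, the space $V_*$ contains $(X',x)$ in the case of Theorem~\ref{thG}, and $(X',2x)$ in the case of Theorem~\ref{thF}. In both cases $X'\in V_*'$ and $X'x\in U$.

\begin{lemma}\label{deg}
If $\Gamma$ with the vertex $n$ removed is connected, and $U\ne0$, then $V_*=so(n)$. $\Box$
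\end{lemma}

\begin{proof}
By (\ref{R1}), $U$ is invariant under $V_*'$. For $x\in U$, rule (\ref{R2}) applied to $(0,x)$ gives $[\Theta,xx^T]\in V_*'$. Therefore
\[[\Theta,xx^T]x=|x|^2\Theta x-\langle\Theta x,x\rangle x\in U.\]
Thus $U$ is $\Theta$-invariant, so it is a coordinate subspace. It is also invariant under $X'$ for all $X\in W$, and connectedness gives $U=\R^{n-1}$. Taking $x=e_i+e_j$, we get $(\theta_i-\theta_j)\Omega^{ij}\in V_*'$. Hence $V_*'=so(n-1)$.
\end{proof}

\subsection{Choice of the vertex}\label{vertex}
Let $\Gamma$ be connected. Suppose first that it has a cut vertex. Take an end block of $\Gamma$, that is, a block containing exactly one cut vertex $c$. Choose neighbours $k$ and $j$ of $c$, with $k$ inside this block and $j$ outside. Then $k$ is not a cut vertex, and $c$ is the only common neighbour of $j$ and $k$. Thus $(X^2)_{jk}=X_{jc}X_{ck}$ for $X\in W$, and this product is not identically zero on $W$.

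Suppose next that there is no cut vertex and some $X\in W$ has a nondiagonal square. Then choose any $j\ne k$ with $(X^2)_{jk}\neq0$.

In both situations renumber so that $k=n$. Then $X'x\ne0$ for some $X\in W$, and Lemma~\ref{deg} applies. This proves Theorem~\ref{thG}. It also proves Theorem~\ref{thF}, except when $\Gamma$ has no cut vertex and all elements of $W$ have diagonal squares.

\subsection{Torques with diagonal squares}
We treat this remaining case under (c$'$). A generic $X\in W$ has graph $\Gamma$ and commutes with the diagonal matrix $X^2$. Hence $X^2$ is scalar, and by continuity this holds on all of $W$. Choose $J\in W$ with graph $\Gamma$ and $J^2=-1$. In particular $n$ is even.

In $so(4)$ the matrices with scalar square form the union of the two simple ideals. So for $n=4$ the space $W$ would lie in one of them, which is excluded. Thus $n\ge6$.

If all degrees in $\Gamma$ were at most $2$, two vertices at distance $2$ would have a single common neighbour, and $J^2$ would not be diagonal. So after renumbering some vertex $j$ has three distinct neighbours $n,l,l'$.

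Write $J=(J',v)$. Then $|v|=1$, $J'^2=vv^T-1$ and $\ker J'=\R v$. Also $0<|v_j|<1$, since the $j$-th row of $J$ is a unit vector. For any diagonal $\Theta$ put
\[z=\Theta v-\langle\Theta v,v\rangle v,\qquad w=J'z=J'\Theta v.\]
The vectors $v,z,w$ are mutually orthogonal, and $J'w=-z$.

Assume that $U=0$ for every $\Theta$ with distinct entries. For such $\Theta$ we have $z\ne0$, because $v$ is not a multiple of a coordinate vector. By (\ref{R1}),
\begin{equation}\label{zero}
X'y+Y'x=0\qquad\text{for all }X,Y\in V_*,
\end{equation}
so (\ref{R2}) applies to every element of $V_*$.

Take $X=(J',2v)$, for which $X'^2-xx^T=-1-3vv^T$. By (\ref{R2}) there is $Y=(Y',y)\in V_*$ with $Y'=[\Theta,vv^T]=z\wedge v$. Relation (\ref{zero}) for $X,Y$ reads $J'y=-2z$, so $y=2w+cv$. For $Y,Y$ it gives $c=0$. Therefore
\[Y'^2-yy^T=-H,\qquad H=|z|^2vv^T+zz^T+4ww^T.\]
By (\ref{R2}) there is $Z=(Z',\zeta)\in V_*$ with $Z'=[\Theta,H]$. The matrix $H$ acts as the scalar $|z|^2$ on $\spn(v,z)$, which contains $\Theta v$. So $Z'v=0$. Now (\ref{zero}) for $X,Z$ gives $\zeta\in\R v$, and for $Y,Z$ it gives $Z'w\in\R z$. Since $Z'w=4|z|^2\Theta w-H\Theta w$, we conclude that $\Theta w\in\spn(v,z,w)$.

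By continuity, $v,z,w,\Theta w$ are linearly dependent for {\em every} diagonal $\Theta$. Take $\Theta=e_je_j^T+e_le_l^T$. Then
\[\Theta v=v_je_j+v_le_l,\qquad \Theta w=J_{jl}(v_le_j-v_je_l),\]
and these two vectors span $\R^{\{j,l\}}$. In particular $w$ and $z$ are nonzero, so again $\Theta w\in\spn(v,z,w)$. Thus $e_j$ and $e_l$ lie in $E=\spn(e_n,v,z,w)$, a $J$-invariant space of dimension $4$.

The vectors $e_n$, $v=Je_n$, $e_j$ are independent, and $J$-invariant spaces have even dimension. Hence $E$ is the smallest $J$-invariant space containing $e_n$ and $e_j$. So it does not depend on $l$, and the same argument gives $e_{l'}\in E$. Therefore $E=\R^{\{n,j,l,l'\}}$, which contradicts the connectedness of $\Gamma$, as $n\ge6$.

So $U\ne0$ for some $\Theta$ with distinct entries, and Lemma~\ref{deg} completes the proof of Theorem~\ref{thF}.

\section{Proof of Theorem \ref{thS} and of the corollaries}

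In this section the body is asymmetric, so $\kappa_{ij}\ne0$ for $i\ne j$.

\subsection{Separatrix involutions}\label{sep}
Let $P$ be a separatrix involution. Then $P\ne\pm1$, since $n\ge3$. The matrix $PC$ is similar to $C^{1/2}PC^{1/2}$. By the law of inertia its eigenvalues are $\lambda_+>0>\lambda_-$, and its eigenspaces $E_\pm$ are complementary, with the same dimensions $n_\pm$ as those of $P$.

\begin{lemma}\label{psub}
The space $\mathfrak p=\{X\in so(n):PX=-XP\}$ is a proper subalgebra, of dimension $n_+n_-$. $\Box$
\end{lemma}

\begin{proof}
Let $\mathfrak m$ consist of the $M\in so(n)$ whose bilinear form vanishes on $E_+$ and on $E_-$. Both $\mathfrak p$ and $\mathfrak m$ have dimension $n_+n_-<\binom n2$. For $a,b\in E_\pm$ we have $Ca=\lambda_\pm Pa$ and $Cb=\lambda_\pm Pb$, so
\[a^T(CX+XC)b=\lambda_\pm a^T(PX+XP)b,\qquad a^T[C,S]b=\lambda_\pm a^T[P,S]b.\]
The first identity gives $\I_C\mathfrak p=\mathfrak m$. The second then gives $KS\in\mathfrak p$ for each symmetric $S$ commuting with $P$. This applies to $S=XY+YX$ with $X,Y\in\mathfrak p$.
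\end{proof}

We now derive the list (\ref{list}). Put $\tau=\lambda_++\lambda_-$ and $\delta=-\lambda_+\lambda_->0$. The equation $(PC-\lambda_+)(PC-\lambda_-)=0$ is equivalent to $PC-\delta C^{-1}P=\tau$, that is, to
\begin{equation}\label{entries}
P_{ij}(I_iI_j-\delta)=0\quad(i\ne j),\qquad P_{ii}\,\varphi(I_i)=\tau,
\end{equation}
where $\varphi(t)=t-\delta/t$. The function $\varphi$ increases for $t>0$, and $\varphi(\delta/t)=-\varphi(t)$.

By (\ref{entries}), $P$ splits into blocks of size $1$, where $|\varphi(I_i)|=|\tau|$, and nondiagonal blocks of size $2$, where $I_iI_j=\delta$ and $|\varphi(I_i)|>|\tau|$. So there are at most two blocks of size $1$, and they occupy the middle positions. If there are two, the product of their $I_i$ is $\delta$. Hence the body is reciprocal, and (\ref{entries}) gives (\ref{list}) with the stated values of $\tau$.

Conversely, for a reciprocal body these values give $|c_j|\le1$, by monotonicity of $\varphi$. The matrices (\ref{list}) are then symmetric involutions satisfying (\ref{entries}), so they are separatrix involutions. Note that $s_1\ne0$ in all cases.

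\subsection{From a star to a principal axis}

\begin{lemma}\label{star}
A subalgebra $V$ which contains a star contains a principal axis. $\Box$
\end{lemma}

\begin{proof}
Among the stars $e_k\wedge b\in V$ with a fixed $k$ and $b\perp e_k$, choose one for which the support $B$ of $b$ is minimal. Then every $e_k\wedge\tilde b\in V$ with $\tilde b\in\R^B$ is a multiple of it.

By (\ref{table}), $X=K(bb^T)\in V$. By (\ref{prod}),
\[-\beta(X,e_k\wedge b)=e_k\wedge\tilde b,\qquad \tilde b_j=\kappa_{kj}b_j\sum_{l\in B}\kappa_{jl}b_l^2.\]
Thus $\tilde b=cb$ for some $c\in\R$. This means that the function
\[\psi(t)=\sum_{l\in B}b_l^2\,\frac{t-I_l}{t+I_l}-c\,\frac{I_k+t}{I_k-t}\]
vanishes at the $|B|$ positive points $I_j$, $j\in B$. Its residues at the poles $-I_l$ are all negative, so it has at least $|B|-1$ negative zeros as well. Its numerator is nonzero and has degree at most $|B|+1$. Hence $|B|\le2$.

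If $|B|=1$, the star itself is a multiple of a principal axis. If $|B|=2$, then $X$ is a nonzero multiple of one.
\end{proof}

\subsection{Linearization at a principal axis}
Let $L_{pq}=\beta(\Omega^{pq},\cdot)$ and $\Pi=\spn(e_p,e_q)$. The operator $L_{pq}$ annihilates $\Omega^{pq}$ and $so(\Pi^\perp)$. For $y\in\Pi$ and $j\ne p,q$, formula (\ref{prod}) gives
\[L_{pq}(y\wedge e_j)=(D_jRy)\wedge e_j,\qquad D_j=\diag(\kappa_{pj},\kappa_{qj}),\quad R=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\]
So $L_{pq}^2$ is diagonal in the basis of principal axes. Its eigenvalue is $-\kappa_{pj}\kappa_{qj}\neq0$ on $\Omega^{pj}$ and $\Omega^{qj}$, and $0$ on the remaining axes. We have
\[\kappa_{pj}\kappa_{qj}=\frac{t_j-I_p-I_q}{t_j+I_p+I_q},\qquad t_j=I_j+\frac{I_pI_q}{I_j}.\]
Therefore, for distinct $j,l,p,q$,
\begin{equation}\label{res}
\kappa_{pj}\kappa_{qj}=\kappa_{pl}\kappa_{ql}\iff I_jI_l=I_pI_q.
\end{equation}
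When this holds, $\kappa_{pl}=-\kappa_{qj}$ and $\kappa_{ql}=-\kappa_{pj}$, so $D_lR=(D_jR)^T$.

\begin{lemma}\label{two}
(i) For distinct $p,q,s,j$, the line $\R\Omega^{pj}$ is a joint eigenspace of $L_{pq}^2$ and $L_{ps}^2$.

(ii) A subalgebra $V$ with connected graph, which contains $\Omega^{pq}$ and $\Omega^{ps}$ with $q\ne s$, is $so(n)$. $\Box$
\end{lemma}

\begin{proof}
(i) Both operators are nonzero only on $\Omega^{qs}$ and on the axes $\Omega^{pl}$, $l\ne q,s$. If $\Omega^{pl}$, $l\ne j$, had the same eigenvalues as $\Omega^{pj}$, then (\ref{res}) would give $I_jI_l=I_pI_q=I_pI_s$. For $\Omega^{qs}$ it would give $I_jI_s=I_pI_q$ and $I_jI_q=I_pI_s$. Either way $I_q=I_s$, which is false.

(ii) By (\ref{table}), $V\supseteq so(\R^B)$ for $B=\{p,q,s\}$. Enlarge $B$ to a maximal set with this property. If $B$ is not everything, some $i\in B$ is adjacent to some $j\notin B$. By (i), applied with two other indices of $B$, the coordinate projection onto $\R\Omega^{ij}$ preserves $V$. So $\Omega^{ij}\in V$, and by (\ref{table}) we can add $j$ to $B$, a contradiction.
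\end{proof}

\subsection{Subalgebras containing a principal axis}

\begin{proposition}\label{class}
Let $V\ne so(n)$ be a subalgebra with connected graph which contains some $\Omega^{pq}$. Then a separatrix involution anticommutes with all elements of $V$. $\Box$
\end{proposition}

\begin{proof}
By Lemma~\ref{two},
\begin{equation}\label{disj}
\text{independent principal axes in $V$ have no common index.}
\end{equation}
Put $L=L_{pq}$ and decompose $V$ into eigenspaces of $L^2$:
\[V=\R\Omega^{pq}\oplus V_0\oplus V_1,\qquad V_0\subseteq so(\Pi^\perp),\qquad V_1=\bigoplus_BV_B.\]
Here the $V_B=V\cap(\Pi\wedge\R^B)\ne0$ are the eigenspaces with nonzero eigenvalues, and $B$ is the set of indices $j\ne p,q$ which actually occur in $V_B$. By (\ref{res}) the sets $B$ are disjoint and have one or two elements. Two distinct indices $j,l$ of their union lie in the same set exactly when $I_jI_l=I_pI_q$.

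{\em Step 1: a single eigenspace.} If $B=\{j\}$, then $V_B$ is spanned by one matrix $a\wedge e_j$, by (\ref{disj}). We claim that for $B=\{j,l\}$
\begin{equation}\label{frames}
V_B=\spn(a\wedge b,\ a'\wedge b'),
\end{equation}
where $a,a'$ and $b,b'$ are orthogonal bases of $\Pi$ and of $\R^B$.

Identify $Y=y\wedge e_j+y'\wedge e_l$ with the $2\times2$ matrix $(y,y')$. Then $L(y,y')=(Ay,A^Ty')$, where $A=D_jR$ is invertible and traceless. By (\ref{table}),
\[\beta(Y,Y)\equiv-2\kappa_{jl}\langle y,y'\rangle\Omega^{jl}\pmod{\Omega^{pq}}.\]

Suppose that the quadratic form $\langle y,y'\rangle$ vanishes on $V_B$. This form is nondegenerate on $\Pi\wedge\R^B$, so $\dim V_B\le2$. Choose $Y\in V_B$ with $y\ne0$ and $y'\ne0$. Polarizing on the pair $Y,LY$ gives $\langle Ay,y'\rangle=0$. Since $y,y'$ is an orthogonal basis and $\tr A=0$, we get $Ay=\sigma y$ and $A^Ty'=-\sigma y'$, with $\sigma\ne0$. So $y\wedge e_j$ and $y'\wedge e_l$ both lie in $V_B$, and (\ref{frames}) holds.

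Otherwise $\Omega^{jl}\in V$. Then $V_B$ is invariant under $L_{jl}$, which by (\ref{prod}) maps $(y,y')$ to $(-D_jy',D_ly)$. Since $DRD=(\det D)R$ for diagonal $D$,
\[LL_{jl}(y,y')=\kappa_{pj}\kappa_{qj}\,(-Ry',Ry).\]
The map $(y,y')\mapsto(-Ry',Ry)$ is an involution, with eigenspaces $\{y'=\pm Ry\}$. The operator $L$ exchanges them, because $A^TR=-RA$. So $V_B$ is the sum of its intersections with these two planes, and the intersections have equal dimensions. By (\ref{disj}) they are lines.

Thus $V_B$ is spanned by two orthogonal matrices $O_1,O_2$ with opposite determinants. Let $b,b'$ be unit eigenvectors of the reflection $O_1^{-1}O_2$, with eigenvalues $1,-1$. Then $O_1+O_2=2(O_1b)b^T$ and $O_1-O_2=2(O_1b')b'^T$. This proves (\ref{frames}).

{\em Step 2: the bases of $\Pi$ agree.} Let $a\wedge b\in V_B$ and $\tilde a\wedge\tilde b\in V_{\tilde B}$, $B\ne\tilde B$, be among the generators from Step 1. Their product is $-\langle a,\tilde a\rangle K(b\vee\tilde b)$.

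Suppose that $\tilde a$ is neither parallel nor orthogonal to $a$. Then $\langle a,\tilde a\rangle\ne0$ for every choice of these two generators. So $V$ contains all $\Omega^{jl}$ with $j\in B$, $l\in\tilde B$, and (\ref{disj}) forces $B=\{j\}$, $\tilde B=\{l\}$. Since $I_jI_l\ne I_pI_q$, the operator $L_{jl}^2$ has different eigenvalues on $\Omega^{pj}$ and $\Omega^{qj}$. As $a\wedge e_j\in V$, one of these two axes lies in $V$. This contradicts (\ref{disj}).

Hence there are an orthonormal basis $a_+,a_-$ of $\Pi$ and an orthogonal decomposition $\bigoplus_B\R^B=\Lambda_+\oplus\Lambda_-$ such that
\[V_1=(a_+\wedge\Lambda_-)\oplus(a_-\wedge\Lambda_+).\]

{\em Step 3: the involution.} Put $\Sigma=(a_+\vee\Lambda_+)\oplus(a_-\vee\Lambda_-)$. By (\ref{prod}), $V_1=LV_1=K\Sigma$. For $X\in V_0$ and $b\in\Lambda_\mp$,
\[K(a_\pm\vee Xb)=-\beta(X,a_\pm\wedge b)\in V_1=K\Sigma.\]
Since $K$ is injective on $\Pi\vee\Pi^\perp$, we get $X\Lambda_\mp\subseteq\Lambda_\pm$.

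So the coordinate subspace $\Pi\oplus\Lambda_+\oplus\Lambda_-$ is invariant under $V$, and by connectedness it is $\R^n$. Define $P=\pm1$ on $\R a_\pm\oplus\Lambda_\pm$. This symmetric involution anticommutes with $V$ and commutes with $\Sigma$. Moreover $\dim\Sigma=n-2$.

{\em Step 4: the spectrum of $PC$.} For $S\in\Sigma$ define $Q\in\Pi\vee\Pi^\perp$ by $Q_{ij}=S_{ij}/(I_i+I_j)$. Then $S=CQ+QC$ and $KS=CQ-QC$. Adding $PSP=S$ to $P(KS)P=-KS$, we obtain
\[(PC)\,Q=Q\,(CP).\]
Both $P$ and $C$ preserve $\Pi$ and $\Pi^\perp$. The operator $CP|_\Pi$ has negative determinant, hence two distinct real eigenvalues $\lambda_\pm$. Its transpose $PC|_\Pi$ has the same eigenvalues.

The matrix $Q$ maps the two eigenvectors of $CP|_\Pi$ into the $\lambda_\pm$-eigenspaces of $PC|_{\Pi^\perp}$. These two images depend linearly on $S$ and determine it. So the dimensions of the two eigenspaces add up to at least $\dim\Sigma=n-2$. Thus $PC$ has no eigenvalues other than $\lambda_\pm$.
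\end{proof}

\subsection{Controllability proofs}

\begin{proof}[Proof of Theorem~\ref{thS}]
Let $V$ be the subalgebra generated by the $G^i$. It is proper if $\Gamma$ is disconnected. By Lemma~\ref{psub} it is also proper if a separatrix involution anticommutes with the $G^i$. If neither happens, Lemma~\ref{star} and Proposition~\ref{class} give $V=so(n)$. Now apply Proposition~\ref{red}. The list of involutions was obtained in Subsection~\ref{sep}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) A separatrix involution anticommuting with $e_1\wedge v$ preserves its range $\spn(e_1,v)$. Since $s_1\ne0$, this plane would contain $e_n$, which is excluded.

(ii) The span of the directions meets the $(n-1)$-dimensional space $e_1\wedge\R^n$ nontrivially, so Theorem~\ref{thS} applies. A subspace with disconnected graph has dimension at most $\binom{n-1}2$. For $n\ge5$ we also have $\dim\mathfrak p\le\lfloor n^2/4\rfloor\le\binom{n-1}2$. A basis of $so(n-1)$ shows that the bound is sharp.
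\end{proof}

\begin{proof}[Proof of Corollary~\ref{ens}]
We apply Proposition~\ref{red} to the direct sum of the $N$ algebras, with the generator $(\I_{C_\alpha}^{-1}F)_\alpha$. The determinants of iterated products are rational in the $C_\alpha$. So it suffices to find one tuple for which the generated subalgebra $V$ is the whole sum.

Each off-diagonal entry of $OFO^{-1}$ is a nonzero analytic function of $O\in SO(n)$. After rotating the basis we may therefore assume that the graph of $F$ is complete. For diagonal $C$ and $G=\I_C^{-1}F$ put
\[h(C)=\tr\big(\beta(G,\cdot)^2\big)=-2\sum_{p<q}G_{pq}^2\sum_{j\ne p,q}\kappa_{pj}\kappa_{qj}.\]
There are no mixed terms, since $L_{pq}$ changes the index set of an axis by symmetric difference with $\{p,q\}$. The rational function $h$ is zero at $C=1$ and negative at $C=\diag(1,\dots,1,2)$. By Theorem~\ref{thF} we can choose asymmetric diagonal $C_\alpha$ with distinct values $h(C_\alpha)$, such that $V$ projects onto each summand.

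Each summand is a simple algebra for $\beta$. Indeed, its $\beta$-ideals are spanned by principal axes. For $n\ge4$ this follows from Lemma~\ref{two}(i). For $n=3$ it holds because $L_{pq}^2L_{qj}^2$ is a nonzero multiple of the projection onto $\R\Omega^{pj}$. By (\ref{table}), an ideal containing one axis contains all of them, and the products span $so(n)$.

Let $\mathfrak n_\alpha\subseteq V$ be the kernel of the $\alpha$-th projection. These ideals have equal dimensions. They are distinct, since otherwise two summands would be isomorphic by a map matching their generators, and would have the same value of $h$. By simplicity, $\mathfrak n_\gamma$ projects onto the $\alpha$-th summand for $\gamma\ne\alpha$. Iterated products with one factor from each $\mathfrak n_\gamma$, $\gamma\ne\alpha$, therefore lie in the $\alpha$-th summand and span it. So $V$ contains every summand.
\end{proof}

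\section{Concluding remarks}

1. Fix an asymmetric body. By Corollary~\ref{cor}(i), some determinant of iterated products of a single direction $G$ is a nonzero polynomial in $G$. So the directions which control the damped body on their own form an open dense set. Together with Corollary~\ref{cor}(i), this contains Theorems 3.1, 3.3 and 3.4 of \cite{Sa}. Theorem 3.2 of \cite{Sa}, on bounded controls without damping, follows by the first fact quoted in the proof of Proposition~\ref{red}.

2. The condition $\Delta\ne0$ in Theorem~\ref{thG} cannot be replaced by asymmetry. The direction $\Omega^{12}+\Omega^{23}+\dots+\Omega^{n-1,n}$ controls almost every body. But it anticommutes with the permutation $e_j\mapsto e_{\bar\jmath}$, which is a separatrix involution when, for instance, $I_j=2^j$.

3. For $n=3$ the subspaces $\mathfrak p$ are the two separatrix planes, which also underlie the Hess case of the heavy top. Multidimensional heavy tops of Hess-Appel'rot type are studied in \cite{DG}. The steady rotations of an asymmetric {\bf MRB}, that is, the matrices with diagonal square which appear in condition (c), are described in \cite{Iz}.

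4. We have not classified the controlling directions of a fixed body when their span contains no star. In particular, we do not know whether for $n\ge5$ the polynomial $\Delta$ can be chosen independently of the directions.

\begin{thebibliography}{99}
\bibitem{ABS} A. Agrachev, Yu. Baryshnikov and A. Sarychev, Ensemble controllability by Lie algebraic methods, {\em ESAIM Control Optim. Calc. Var.} {\bf 22} (2016); arXiv:1603.07133.
\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, {\em Control Theory from the Geometric Viewpoint}, Springer, 2004.
\bibitem{BS} Yu. Baryshnikov and A. Sarychev, Cyclic vectors of associative matrix algebras and reachability criteria for linear and nonlinear control systems, arXiv:1503.08044.
\bibitem{Bo} B. Bonnard, Contr\^olabilit\'e des syst\`emes non lin\'eaires, {\em C. R. Acad. Sci. Paris} {\bf 292} (1981), 535--537.
\bibitem{Co} J.-M. Coron, {\em Control and Nonlinearity}, Amer. Math. Soc., 2007.
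\bibitem{Cr} P. E. Crouch, Spacecraft attitude control and stabilization: applications of geometric control theory to rigid body models, {\em IEEE Trans. Automat. Control} {\bf 29} (1984), 321--331.
\bibitem{DG} V. Dragovi\'c and B. Gaji\'c, Systems of Hess-Appel'rot type, {\em Comm. Math. Phys.} {\bf 265} (2006); arXiv:math-ph/0602022.
\bibitem{Iz} A. Izosimov, A note on relative equilibria of a free multidimensional rigid body, {\em J. Phys. A} {\bf 45} (2012), 325203.
\bibitem{Sa} A. V. Sarychev, Global controllability of multidimensional rigid body by few torques, arXiv:0912.2900.
\bibitem{Su} H. J. Sussmann, Some properties of vector field systems that are not altered by small perturbations, {\em J. Differential Equations} {\bf 20} (1976), 292--315.
\end{thebibliography}

\end{document}
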